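# Do Sinkhorn coresets adapt to intrinsic dimension?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kokot and Luedtke compress $n$ observations in $\mathbb R^d$ to roughly $\log^d n$ weighted points with no asymptotic loss in Sinkhorn divergence. We ask whether $d$ can be replaced by $k$ when the data lie on a smooth $k$-dimensional manifold. In general it cannot, and we determine the correct exponent. Over manifolds of Gevrey order $s\ge1$, the optimal coreset size is of order $(\log n)^{ks}$ if $ks<d$, and $(\log n/\log\log n)^d$ otherwise. The upper bound is attained without knowledge of the manifold. The lower bound holds after an arbitrarily small random perturbation of any manifold in the class. In particular, a $C^\infty$ curve can be as hard to compress as a solid ball. The proof also gives the sharp spectral decay of the Gaussian kernel on these manifolds, and shows that the known Gevrey threshold for pluripolarity is optimal.

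## 1 Introduction

Let $\mathbb P_n$ be the empirical distribution of $n$ independent draws from a compactly supported distribution $\mathbb P$ on $\mathbb R^d$, and let $S$ be the Sinkhorn divergence with fixed regularization. A probability measure $P_m$ carried by $m$ of the observations is a *lossless coreset* if

$$S(\mathbb P,P_m)=S(\mathbb P,\mathbb P_n)+o_p(1/n).$$

The compression theorem of Kokot and Luedtke (2025) provides one whenever $m=\omega(\log^d n)$. For their image experiment, where $d=784$, this bound is far larger than the sample. They remark that such data are expected to have a much lower intrinsic dimension. Does a low intrinsic dimension lower the exponent?

There are reasons to expect so. The sample complexity of entropic optimal transport adapts to intrinsic dimension (Stromme, 2023). For $k$-manifolds whose charts satisfy $|\partial^\alpha\Phi|\le Q^{|\alpha|}$, Altschuler et al. (2019) bound the effective dimension of Gaussian kernel matrices by a logarithm to the power $5k/2$. Altschuler and Parrilo (2023) obtain the power $k$ on algebraic varieties.

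We show that dimension alone does not decide the matter. For $k$-manifolds of Gevrey order $s$, a scale of $C^\infty$ regularity in which $s=1$ means analytic, the optimal size is of order

$$
m_n:=\begin{cases}(\log n)^{ks},& ks<d,\\[2pt] (\log n/\log\log n)^d,& ks\ge d.\end{cases}\tag{1}
$$

For example, data on a circle in $\mathbb R^d$ admit lossless coresets of size $O(\log n/\log\log n)$. An arbitrarily small smooth deformation of the circle can change the optimal size to $(\log n)^s$, for any prescribed $s\in[1,d)$, or to the order required by a solid ball.

The closest earlier work comes from complex analysis. A set is *pluripolar* if it lies in the $-\infty$ set of a nontrivial plurisubharmonic function on $\mathbb C^d$. Diederich and Fornæss (1982) constructed a $C^\infty$ curve that is not pluripolar. Coman, Levenberg and Poletsky (2005) proved that Gevrey curves with $s<d$ are pluripolar. Eroshkin (2009) extended this to $ks<d$, by bounding by $ks$ an entropy exponent for holomorphic functions restricted to the manifold. Sharpness of that bound appears to have been announced there, but we know of no published proof. Our upper bound uses the same kind of local approximation. The main work lies in the lower bound.

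We make three contributions.

1. For every compactly supported $\mathbb P$, we bound the optimal lossless size above and below by the Gaussian kernel spectrum (Theorem 2).
2. We determine the worst-case decay of this spectrum on Gevrey manifolds, which yields (1) up to constant factors (Theorems 3 and 4). In the setting of Altschuler et al., this reduces the exponent $5k/2$ to $k$.
3. We prove a sublevel set estimate for polynomials on randomly perturbed manifolds (Theorem 5). It supplies the lower bounds, and gives non-pluripolar Gevrey manifolds whenever $ks>d$ (Corollary 6).

## 2 The General Case

### 2.1 Notation and definitions

Fix $\varepsilon>0$ and a closed ball $\mathcal X\subset\mathbb R^d$ containing the support of $\mathbb P$. Set

$$\operatorname{OT}_\varepsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2d\pi+\varepsilon\operatorname{KL}(\pi\,\|\,\mu\otimes\nu),$$

$$S(\mu,\nu)=\operatorname{OT}_\varepsilon(\mu,\nu)-\tfrac12\operatorname{OT}_\varepsilon(\mu,\mu)-\tfrac12\operatorname{OT}_\varepsilon(\nu,\nu).$$

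Constants $c,C>0$ may change between lines. They may depend on $\varepsilon$, $\mathcal X$, $\mathbb P$ and the manifold, but never on sample sizes, degrees or scales.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa(x,y)=e^{-|x-y|^2/\varepsilon}$ on $\mathbb R^d$. Write $\kappa_x=\kappa(x,\cdot)$ and $K\mu=\int\kappa_x\,d\mu(x)$. An orthonormal basis of $\mathcal H$ is

$$e_\alpha(x)=\big((2/\varepsilon)^{|\alpha|}/\alpha!\big)^{1/2}x^\alpha e^{-|x|^2/\varepsilon}.$$

Let $\mathcal H_L=\operatorname{span}\{e_\alpha:|\alpha|\le L\}$, which has dimension $\binom{L+d}{d}\le(L+1)^d$. The sum $\sum_{|\alpha|>L}e_\alpha(x)^2$ is a Poisson tail, so with $A=\max_{\mathcal X}2|x|^2/\varepsilon$,

$$\operatorname{dist}(\kappa_x,\mathcal H_L)^2\le t_L:=A^{L+1}/(L+1)!,\qquad x\in\mathcal X.\tag{2}$$

The Mercer eigenvalues $1\ge\sigma_1\ge\sigma_2\ge\cdots$ are those of $\int\kappa_x\otimes\kappa_x\,d\mathbb P$. We put $\mathcal N(\delta)=\#\{j:\sigma_j>\delta\}$ and recall the principal component identity

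$$\sum_{i>j}\sigma_i=\min_{\dim V\le j}\int\operatorname{dist}(\kappa_x,V)^2\,d\mathbb P(x).\tag{3}$$

We use standard duality for entropic transport (see Feydy et al., 2019). The optimal potentials for $(\mu,\nu)$ are $-\varepsilon\log u$ and $-\varepsilon\log v$, where $u=K(\nu/v)$ and $v=K(\mu/u)$. When $\mu=\nu$ one can take $u=v=:u_\mu$. Then $\|u_\mu\|_{\mathcal H}^2=\langle u_\mu,K(\mu/u_\mu)\rangle=1$. Consequently $u_\mu\le1$, and $u_\mu\ge\min_{\mathcal X^2}\kappa>0$ on $\mathcal X$. Define

$$\xi_\mu(x,y)=\frac{\kappa(x,y)}{u_\mu(x)u_\mu(y)},\qquad \|\lambda\|_\mu^2=\iint\xi_\mu\,d\lambda\,d\lambda,\qquad \Delta(\mu,\nu)=\|u_\mu-u_\nu\|_{\mathcal H}.$$

### 2.2 Coreset size and the Gaussian spectrum

We first reduce the Sinkhorn divergence to the self-transport kernel $\xi_\mu$.

**Lemma 1 (Sinkhorn stability).** *For probability measures $\mu,\nu,\nu'$ on $\mathcal X$:*

1. $S(\mu,\nu)\ge\frac\varepsilon2\Delta(\mu,\nu)^2$;
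2. $c\|\nu-\mu\|_\mu\le\Delta(\mu,\nu)\le C\|\nu-\mu\|_\mu$;
3. *with $\delta=\Delta(\mu,\nu)+\Delta(\mu,\nu')$ and $W_1$ the 1-Wasserstein distance,*
$$|S(\mu,\nu)-S(\mu,\nu')|\le C\delta\,\Delta(\nu,\nu')+C\delta^2W_1(\nu,\nu').$$

Part 1 is due to Feydy et al. (2019). The embedding $\mu\mapsto u_\mu$ and local expansions of $S$ are studied by Lavenant et al. (2024, 2026). Appendix A gives a direct proof, which does not use the differentiability or kernel equivalence statements of Kokot and Luedtke.

Our procedure is their CO2 algorithm applied to $\xi_{\mathbb P_n}$, with exact eigenvectors and a fixed tolerance. The recombination step and its error bound go back to Hayakawa et al. (2022).

> **Algorithm 1 (Spectral recombination).**
>
> 1. Compute the eigenvalues $\hat\sigma_1\ge\dots\ge\hat\sigma_n$ of $[\xi_{\mathbb P_n}(X_a,X_b)/n]_{a,b}$, with eigenvectors $\psi_i$ orthonormal in $L^2(\mathbb P_n)$.
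> 2. Take the least $j$ with $\sum_{i>j}\hat\sigma_i\le n^{-2}$.
> 3. By Carathéodory's theorem, find a probability measure $P_m$ on at most $j+2$ observations that agrees with $\mathbb P_n$ on $\psi_1,\dots,\psi_j$ and on $\sum_{i>j}\hat\sigma_i\psi_i^2$.

**Theorem 2 (Spectral characterization).** *Let $\mathbb P$ be any distribution on $\mathcal X$.*

*(a) Algorithm 1 is lossless. With probability tending to one, it returns at most $\mathcal N(n^{-3})+2$ points.*

*(b) Every probability measure $\nu$ supported on at most $m$ points of $\mathbb R^d$ satisfies $S(\mathbb P,\nu)\ge c\,\sigma_{m+1}^3$. Hence any finitely supported $\nu_n$ with $S(\mathbb P,\nu_n)=O_p(1/n)$, and in particular any lossless coreset, has at least $\mathcal N(n^{-1/4})$ atoms with probability tending to one.*

*Proof.* (a) The matching conditions and Jensen's inequality give

$$\|P_m-\mathbb P_n\|_{\mathbb P_n}^2=\sum_{i>j}\hat\sigma_i\Big(\int\psi_i\,d(P_m-\mathbb P_n)\Big)^2\le4\sum_{i>j}\hat\sigma_i\le4n^{-2}.$$

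Also $\mathbb E\|\mathbb P_n-\mathbb P\|_{\mathbb P}^2\le C/n$. By Lemma 1, $\Delta(\mathbb P_n,P_m)\le C/n$ and $\Delta(\mathbb P,\mathbb P_n)=O_p(n^{-1/2})$. Thus $\mathbb P_n$ and $P_m$ both converge to $\mathbb P$ in $\|\cdot\|_{\mathbb P}$, in probability.

The function $\nu\mapsto\|\nu-\mathbb P\|_{\mathbb P}$ is weakly continuous and vanishes only at $\mathbb P$, because $K$ is injective on signed measures. By compactness, $W_1(\mathbb P_n,P_m)=o_p(1)$. Part 3 of Lemma 1 now proves losslessness. With $\nu'=\mu$, it also gives $S(\mathbb P,\mathbb P_n)=O_p(1/n)$.

Let $V$ be spanned by the leading $\mathcal N(n^{-3})$ population eigenvectors. Taking $L=\lceil\log n\rceil$ in (2) and (3),

$$\int\operatorname{dist}(\kappa_x,V)^2d\mathbb P=\sum_{\sigma_i\le n^{-3}}\sigma_i\le n^{-3}(L+1)^d+t_L=o(n^{-2}).$$

The analogue of (3) for $\mathbb P_n$ and the features $\kappa_x/u_{\mathbb P_n}(x)$ gives

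$$\sum_{i>\dim V}\hat\sigma_i\le C\int\operatorname{dist}(\kappa_x,V)^2d\mathbb P_n.$$

Markov's inequality completes the proof of (a).

(b) We square a function that vanishes at the atoms, a standard device in quadrature lower bounds (see Karvonen et al., 2021). Assume $\sigma:=\sigma_{m+1}>0$, and take the least $L\ge0$ with $t_L\le\sigma/4$.

The span of the leading $m+1$ eigenvectors contains a unit vector whose projection $F$ onto $\mathcal H_L$ vanishes on the support of $\nu$. By (2), $\|F\|_{L^2(\mathbb P)}\ge\sqrt\sigma/2$. Put $G=F^2e^{|x|^2/\varepsilon}$. The identity

$$e_\alpha e_\beta\, e^{|x|^2/\varepsilon}=\tbinom{\alpha+\beta}{\alpha}^{1/2}e_{\alpha+\beta}$$

and Cauchy–Schwarz give $\|G\|_{\mathcal H}\le2^L(L+1)^d$. Since $G$ vanishes on the support of $\nu$,

$$\frac\sigma4\le\int\frac G{u_{\mathbb P}}\,d\mathbb P=\langle G,u_{\mathbb P}-u_\nu\rangle\le2^L(L+1)^d\,\Delta(\mathbb P,\nu).$$

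Minimality of $L$ gives $\sigma\le4A^L/L!\le C\,4^{-L}(L+1)^{-2d}$, so $\Delta(\mathbb P,\nu)^2\ge c\sigma^3$. Now apply part 1 of Lemma 1, whose constant does not depend on the ball containing the measures. Finally, $m<\mathcal N(n^{-1/4})$ forces $S(\mathbb P,\nu)\ge cn^{-3/4}$. ∎

## 3 Coresets on Manifolds

### 3.1 Main results

Fix integers $1\le k<d$ and a real $s\ge1$. A smooth map $\Phi$ has *Gevrey order $s$* if

$$\|\partial^\alpha\Phi\|_\infty\le C^{|\alpha|+1}(|\alpha|!)^s\quad\text{for all }\alpha.$$

By Faà di Bruno's formula, this class is closed under composition, with constants depending only on those of the factors. A *$(k,s)$-manifold* is a compact smooth $k$-dimensional submanifold of $\mathbb R^d$ covered by finitely many images of $[0,1]^k$ under maps of Gevrey order $s$.

We perturb manifolds by a random Fourier series. For $j\ge1$ put $r_j=2^j$, $n_j=\lfloor r_j^s\rfloor$ and $N_j=(2n_j+1)^k$. With independent standard Gaussian vectors $a_{j\omega},b_{j\omega}\in\mathbb R^d$, define on $\mathbb T^k=\mathbb R^k/\mathbb Z^k$

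$$Y=\sum_{j\ge1}e^{-r_j/2}\,Y_j,\qquad Y_j(t)=N_j^{-1/2}\!\!\sum_{\omega\in\mathbb Z^k,\ |\omega|_\infty\le n_j}\!\!\big(a_{j\omega}\cos2\pi\omega\cdot t+b_{j\omega}\sin2\pi\omega\cdot t\big).\tag{4}$$

Almost surely $\sum_\omega(|a_{j\omega}|+|b_{j\omega}|)\le Ce^{r_j/4}$ for all $j$. Hence

$$\|\partial^\alpha Y\|_\infty\le C\sum_je^{-r_j/4}(2\pi r_j^s)^{|\alpha|}\le C^{|\alpha|+1}(|\alpha|!)^s,$$

so $Y$ has Gevrey order $s$.

Given a $(k,s)$-manifold $M_0$, fix a linear map $\Pi:\mathbb R^d\to\mathbb R^k$ that is invertible on $T_xM_0$ for almost every $x\in M_0$. By Fubini's theorem, almost every linear map qualifies. For $\eta>0$ let

$$\Psi(x)=x+\eta\,Y(\Pi x),\qquad M=\Psi(M_0).$$

On the event $\eta\|DY\|_\infty\|\Pi\|<1$, the map $\Psi$ is a diffeomorphism and $M$ is a $(k,s)$-manifold. As $\eta\to0$, this event has probability tending to one, and $\Psi$ tends to the identity with all derivatives.

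We say that a property holds for *almost every perturbation of $M_0$* if, for each $\eta>0$, it holds almost surely on this event. A distribution on $M$ is *nonsingular* if it has a nonzero absolutely continuous part with respect to the volume measure of $M$.

**Theorem 3 (Main result).** *Let $m_n$ be as in (1).*

*(a) If $\mathbb P$ is supported on a $(k,s)$-manifold, then Algorithm 1 is lossless and, with probability tending to one, returns at most $Cm_n$ points.*

*(b) Let $M_0$ be any $(k,s)$-manifold. For almost every perturbation $M$ of $M_0$ and every nonsingular $\mathbb P$ on $M$, every lossless coreset has at least $cm_n$ points with probability tending to one. This remains true if the atoms may lie anywhere in $\mathbb R^d$ and one requires only $S(\mathbb P,P_m)=O_p(1/n)$.*

The theorem follows from matching spectral estimates. Put $\Gamma(j)=j^{1/(ks)}+j^{1/d}\log j$.

**Theorem 4 (Spectral decay).** *In the setting of Theorem 3(a), $\sigma_j\le Ce^{-c\Gamma(j)}$. In the setting of Theorem 3(b), $\sigma_j\ge e^{-C\Gamma(j)}$. If in addition $ks>d$, then*

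$$\log(1/\sigma_j)=\tfrac1d\,(d!\,j)^{1/d}\log j+O(j^{1/d}).\tag{5}$$

By (2) and (3), no compactly supported distribution on $\mathbb R^d$ has slower decay than (5). So when $ks>d$, even the leading constant is unaffected by the dimension of $M$.

*Proof of Theorem 3.* Inverting the two bounds of Theorem 4 gives $\mathcal N(n^{-3})\le Cm_n$ and $\mathcal N(n^{-1/4})\ge cm_n$, respectively, for large $n$. Apply Theorem 2. ∎

### 3.2 Local approximation

*Proof of the upper bound in Theorem 4.* By (2) and (3), $\sigma_j\le t_L$ whenever $j>\binom{L+d}{d}$. This gives $\sigma_j\le Ce^{-cj^{1/d}\log j}$.

Next, Gaussian moment bounds give $\|\partial_x^\alpha\kappa_x\|_{\mathcal H}\le C^{|\alpha|}(|\alpha|!)^{1/2}$. For each of the finitely many maps $\Phi$ covering the manifold, $t\mapsto\kappa_{\Phi(t)}$ is therefore an $\mathcal H$-valued map of Gevrey order $s$.

Divide $[0,1]^k$ into cubes of side $b$. On each cube, the Taylor polynomial of this map of degree $l-1$ has error at most $C(Cb)^l(l!)^{s-1}$. This is at most $Ce^{-l}$ for a suitable $b\asymp l^{1-s}$. The Taylor coefficients from all cubes span a subspace of $\mathcal H$ of dimension at most $Cb^{-k}l^k\le Cl^{ks}$. By (3), $\sigma_j\le Ce^{-cj^{1/(ks)}}$. Take the geometric mean of the two bounds. ∎

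On a $k$-dimensional algebraic variety, $\mathcal H_L$ restricts to a space of dimension $O(L^k)$, as used by Altschuler and Parrilo (2023). The first paragraph of the proof then gives coresets of size $O((\log n/\log\log n)^k)$. This justifies the claim about circles in the introduction.

### 3.3 Polynomials on a perturbed manifold

For the lower bound we must show that no polynomial is extremely small on a substantial part of $M$. Let $\|p\|$ be the maximum of $|p|$ on the unit ball of $\mathbb C^d$, and put

$$\vartheta(r)=\begin{cases}r^{-ks/d},&ks<d,\\ r^{-1}\log r,&ks=d,\\ r^{-1},&ks>d.\end{cases}$$

**Theorem 5 (Sublevel sets).** *Let $\Phi_0:\mathbb T^k\to\mathbb R^d$ be bounded and Borel, let $\eta>0$, and set $\Phi=\Phi_0+\eta Y$. Almost surely there is $C<\infty$ such that, for all $L\ge1$, all complex polynomials $p$ of degree at most $L$, and all $r\ge2$,*

$$\operatorname{Leb}\{t\in\mathbb T^k:|p(\Phi(t))|<e^{-r}\|p\|\}\le CL\,\vartheta(r).$$

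The proof is in Appendix B. Its difficulty is multiplicity. If $p$ is an $L$th power, then $|p(x)|<e^{-r}\|p\|$ only places $x$ within about $e^{-r/L}$ of a zero. This is too weak for a union bound over all polynomials of degree $L$.

We instead measure the order of vanishing of $p$ separately at each scale $e^{-r_j}$. Among the points where this order is at least $\gamma L$, half lie near a single hypersurface of degree $O(1/\gamma)$, however large $L$ is. The term $Y_j$ moves about $r_j^{ks}$ points independently, and such a hypersurface can pass near only $O(\gamma^{-d})$ of them. The average order of vanishing is therefore $O(Lr_j^{-ks/d})$, and we sum over scales.

*Proof of the lower bound in Theorem 4, and of (5).* Up to a null set, $M_0$ is covered by countably many smooth patches $\Phi_0(U)$, where $U\subset\mathbb R^k$ is an open cube of side less than one and $\Pi\Phi_0(t)=t$. View $U$ as a subset of $\mathbb T^k$ and extend $\Phi_0$ by zero. On $U$ we have $\Psi\circ\Phi_0=\Phi_0+\eta Y=\Phi$. Almost surely, Theorem 5 holds for all these patches.

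If $\mathbb P$ is nonsingular, then $\mathbb P\ge c\,\Phi_\#(\operatorname{Leb}|_E)$ for some patch and some $E\subset U$ of positive measure. Take

$$r=C'L^{d/(ks)},\qquad r=C'L\log(2L),\qquad r=C'L$$

in the cases $ks<d$, $ks=d$ and $ks>d$, respectively. For large $C'$, the sublevel set in Theorem 5 has measure at most $\operatorname{Leb}(E)/2$, uniformly in $L$. Thus

$$\int|p|^2d\mathbb P\ge ce^{-2r}\|p\|^2\qquad\text{whenever }\deg p\le L.\tag{6}$$

Cauchy's estimates bound the coefficients of $p$ by $|p_\alpha|\le d^{|\alpha|/2}\|p\|$. So $F=pe^{-|x|^2/\varepsilon}\in\mathcal H_L$ satisfies

$$\|F\|_{\mathcal H}^2=\sum_\alpha|p_\alpha|^2\alpha!\,(\varepsilon/2)^{|\alpha|}\le C^LL!\,\|p\|^2.$$

Given $j\ge2$, take the least $L$ with $\binom{L+d}{d}\ge j$. Then $L=(d!\,j)^{1/d}+O(1)$. The min–max principle applied to $\mathcal H_L$, together with (2) and (3), yields

$$ce^{-2r}C^{-L}/L!\le\sigma_j\le A^L/L!.$$

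The left inequality gives $\sigma_j\ge e^{-C\Gamma(j)}$. If $ks>d$, then $r=O(L)$, and Stirling's formula gives (5). ∎

**Corollary 6 (Pluripolarity threshold).** *If $ks>d$, almost every perturbation of a $(k,s)$-manifold is non-pluripolar in $\mathbb C^d$.*

*Proof.* Apply (6) to the normalized volume measure of $M$. It gives $\|p\|\le e^{C\deg p}\max_M|p|$ for nonconstant $p$. Thus the extremal function

$$V_M=\sup\{(\deg p)^{-1}\log|p|:\ \deg p\ge1,\ \max\nolimits_M|p|\le1\}$$

is bounded above on the unit ball. A compact set is pluripolar exactly when the upper semicontinuous regularization of $V_M$ is identically $+\infty$ (Klimek, 1991, Chapter 5). ∎

## 4 Discussion

For lossless Sinkhorn compression over Gevrey manifolds, the role of dimension is played by $\min\{ks,d\}$. Spectral recombination attains the optimal order without being told $k$, $s$ or the manifold. No guarantee that assumes only a $C^\infty$ manifold can improve the ambient exponent.

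These results are asymptotic, with $\varepsilon$ and $\mathbb P$ fixed. A small perturbation becomes visible only at large $n$, so they are compatible with good performance at moderate sample sizes. We have not tracked the dependence of the constants on $\varepsilon$ or $\eta$. Theorem 3 covers the endpoint $ks=d$, but our argument does not decide pluripolarity there.

## Appendix A. Entropic optimal transport

*Proof of Lemma 1.* Rescale so that $\varepsilon=1$. Suprema and oscillations are taken over $\mathcal X$. We use the bounds $\|F\|_{C^1}\le C\|F\|_{\mathcal H}$ and $\|K(f\mu)\|_{\mathcal H}\le\|f\|_\infty$, and the dual formula

$$\operatorname{OT}_1(\mu,\nu)=\sup_{f,g}\int f\,d\mu+\int g\,d\nu-\iint e^{f(x)+g(y)}\kappa(x,y)\,d\mu\,d\nu+1.\tag{7}$$

*Part 1.* Insert $f=-\log u_\mu$ and $g=-\log u_\nu$ in (7). Since $\operatorname{OT}_1(\mu,\mu)=-2\int\log u_\mu\,d\mu$, we obtain

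$$S(\mu,\nu)\ge1-\langle u_\mu,u_\nu\rangle=\tfrac12\Delta(\mu,\nu)^2.$$

*Part 2.* Put $\zeta=\|\nu-\mu\|_\mu\le C$. For a probability measure $\lambda$ on $\mathcal X$ define

$$T_\lambda g(x)=-\log\int\xi_\mu(x,y)e^{g(y)}d\lambda(y).$$

The derivative of $T_\lambda g(x)$ in a direction $w$ is $-\int w\,d\pi_x$, for probability measures satisfying $\pi_x\ge c\,\pi_{x'}$ for all $x,x'$. Here $c$ depends only on the bounds for $\xi_\mu$. Integrating along segments,

$$\operatorname{osc}(T_\lambda g-T_\lambda g')\le(1-c)\operatorname{osc}(g-g').\tag{8}$$

Moreover $T_\mu0=0$. The function $\int\xi_\mu(\cdot,y)\,d\nu(y)$ is bounded below by a positive constant and lies within $C\zeta$ of $1$, so $\|T_\nu0\|_\infty\le C\zeta$.

The function $w=\log(u_\mu/u_\nu)$ solves $w=T_\nu w$. By (8), $\operatorname{osc}w\le C\zeta$. For any $x_0\in\mathcal X$ it follows that $w(x_0)=T_\nu w(x_0)=-w(x_0)+O(\zeta)$. Hence $\|w\|_\infty\le C\zeta$. Now write

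$$u_\nu-u_\mu=K\big((\nu-\mu)/u_\mu\big)+K\big((1/u_\nu-1/u_\mu)\nu\big).$$

The first term on the right has norm $\zeta$. The second has norm at most $C\|u_\nu-u_\mu\|_\infty\le C\min\{\zeta,\Delta(\mu,\nu)\}$. Both inequalities follow.

*Part 3.* Let $(u,v)$ be the scalings for $(\mu,\nu)$, normalized by $u(x_0)=u_\mu(x_0)$. The functions $f=\log(u_\mu/u)$ and $g=\log(u_\mu/v)$ satisfy $f=T_\nu g$ and $g=T_\mu f$. By (8), $\|f\|_\infty\le\operatorname{osc}f\le C\zeta$. Since $v=K(e^f\mu/u_\mu)$, we have $v\ge c$ on $\mathcal X$ and $\|v-u_\mu\|_{\mathcal H}\le C\zeta$. By part 2,

$$\|v-u_\nu\|_{\mathcal H}\le C\delta.\tag{9}$$

Using $(-\log u,-\log v)$ in (7) for the pair $(\mu,\nu')$ gives

$$\operatorname{OT}_1(\mu,\nu')-\operatorname{OT}_1(\mu,\nu)\ge-\int\log v\,d(\nu'-\nu).$$

By Jensen's inequality, $\int\log(u_\nu/u_{\nu'})\,d\nu'\le\log\langle u_\nu,u_{\nu'}\rangle\le0$. Combining these facts,

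$$S(\mu,\nu')-S(\mu,\nu)\ge-\int\log(1+z)\,d(\nu'-\nu),\qquad z=\frac{v-u_\nu}{u_\nu}.$$

By (9) and part 2,

$$\Big|\int z\,d(\nu'-\nu)\Big|\le\|v-u_\nu\|_{\mathcal H}\,\|\nu'-\nu\|_\nu\le C\delta\,\Delta(\nu,\nu').$$

Also $\|z\|_{C^1}\le C\delta$ and $1+z\ge c$. Thus $z-\log(1+z)$ has gradient $z\nabla z/(1+z)=O(\delta^2)$, and its integral against $\nu'-\nu$ is at most $C\delta^2W_1(\nu,\nu')$ in absolute value. Exchanging $\nu$ and $\nu'$ finishes the proof. ∎

## Appendix B. Sublevel sets of polynomials

For a complex polynomial $q$, define a neighborhood of its zeros by

$$Z_r(q)=\{x\in\mathbb R^d:\ |\partial^\beta q(x)|<de^{-r}|\partial_i\partial^\beta q(x)|\text{ for some }\beta,i\}.$$

If $x\notin Z_r(q)$, then $|\partial^\alpha q(x)|\le(e^r/d)^{|\alpha|}|q(x)|$ for all $\alpha$. Taylor's formula then gives

$$|q(y)|\le e\,|q(x)|\qquad\text{for all }y\in\mathbb C^d\text{ with }|y-x|\le e^{-r}.\tag{10}$$

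### B.1 Random points near a hypersurface

**Lemma 7 (General position).** *Fix $\eta,b>0$, and let $r$ be sufficiently large in terms of $\eta,b,d$. Let $X_1,\dots,X_N$, with $N\le r^b$, be independent Gaussian vectors in $\mathbb R^d$ with arbitrary means and covariance $\eta^2e^{-r}I$. With probability at least $1-e^{-r}$,*

$$\#\{i:X_i\in Z_r(q)\}<12(D+1)^d$$

*for every $D\ge1$ and every complex polynomial $q$ of degree at most $D$.*

*Proof.* We use the symmetrization argument of Vapnik and Chervonenkis (1971) with many copies. Fix $D\le N$, since larger $D$ are trivial, and put $J=(D+1)^d$. The inequalities defining $Z_r(q)$ are strict, so we may restrict $q$ to a countable dense set. At most $dJ$ pairs $(\beta,i)$ are relevant.

Consider a univariate polynomial $f$ of degree at most $D$. The inequality $|f(x)|<\rho|f'(x)|$ forces $x$ to lie within $D\rho$ of a root, by the partial fraction expansion of $f'/f$. It therefore holds on a subset of $\mathbb R$ of length at most $2D^2\rho$. Applying this along coordinate lines, with $\rho=de^{-r}$, shows that for each fixed $q$,

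$$\Pr(X_i\in Z_r(q))\le d^2JD^2\eta^{-1}e^{-r/2}.\tag{11}$$

Let $B=\lceil e^{r/4}\rceil$. Set $X_{i1}=X_i$ and take independent copies $X_{i2},\dots,X_{iB}$. Write $I(q)=\{(i,l):X_{il}\in Z_r(q)\}$.

Suppose the conclusion fails at degree $D$, and take the first $q$ in the countable set that witnesses this. By (11), for large $r$, the conditional probability that $Z_r(q)$ contains any of the additional copies is at most $1/2$. The failure probability is thus at most $2\Pr(\mathcal E)$, where $\mathcal E$ is the event that some $I(q)$ has at least $12J$ elements, all with $l=1$.

Given the array $(X_{il})$, the set $I(q)$ is determined by the signs of at most $NBdJ$ real quadratic polynomials. Their variables are the real and imaginary parts of the coefficients of $q$, of which there are at most $2J$. By Warren (1968), $T$ quadratics in $v$ real variables have at most $(CT)^v$ sign patterns, with $C$ absolute. For large $r$ there are therefore at most $e^{2rJ}$ distinct sets $I(q)$.

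Permute the $B$ copies of each $X_i$ uniformly and independently. This preserves the law of the array. A fixed index set with at least $12J$ elements lands entirely in $\{l=1\}$ with probability at most $B^{-12J}\le e^{-3rJ}$. Hence $\Pr(\mathcal E)\le e^{-rJ}$. Finally, $\sum_{D\ge1}2e^{-r(D+1)^d}\le e^{-r}$ for large $r$. ∎

### B.2 Removing multiplicity

Fix $a\ge1$. Let $p$ have degree at most $L$, and normalize it so that $\max_{|z|\le a+2}|p(z)|=1$. Here and below, balls are complex. For $x\in\mathbb R^d$ with $|x|\le a$, put

$$\varphi=L^{-1}\log|p|,\qquad h_x(r)=\max_{|z-x|\le e^{-r}}\varphi(z).$$

Dilating a ball by a factor $\lambda\ge1$ increases the maximum of $|p|$ by a factor of at most $\lambda^L$, as one sees on complex lines through its center. Consequently $\varphi(z)\le\log^+|z|$, the function $h_x$ is nonincreasing and 1-Lipschitz, and

$$-r-\log(2a+2)\le h_x(r)\le0,\qquad r\ge0.\tag{12}$$

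The ratio $(h_x(r)-h_x(2r))/r\in[0,1]$ measures the order of vanishing of $p$ at scale $e^{-r}$, as a fraction of $L$.

The next lemma is a finite-scale form of Bombieri's (1970) theorem that points of high multiplicity lie on a hypersurface of low degree. Its proof adapts the approximation argument of Demailly (1992, Proposition 3.1). We use the following case of the theorem of Ohsawa and Takegoshi (1987).

> If $\phi$ is plurisubharmonic on the unit ball $\Omega\subset\mathbb C^d$, $y\in\Omega$ and $\phi(y)>-\infty$, then there is a holomorphic $F$ on $\Omega$ with $F(y)=1$ and $\int_\Omega|F|^2e^{-2\phi}\le C_d\,e^{-2\phi(y)}$.

**Lemma 8 (Degree reduction).** *Let $r$ be sufficiently large in terms of $a$ and $d$, and let $0<\gamma\le1$. Suppose that $x_1,\dots,x_N\in\mathbb R^d$, with $N\le e^r$, satisfy*

$$|x_i|\le a,\qquad h_{x_i}(r)-h_{x_i}(2r)\ge\gamma r.$$

*Then there is a polynomial $q$ of degree at most $8\lceil(3d+2)/\gamma\rceil$ such that $x_i\in Z_r(q)$ for at least half of the indices $i$.*

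*Proof.* Constants in this proof depend only on $d$. Put $\ell=\lceil(3d+2)/\gamma\rceil$ and $R=e^r$. For holomorphic functions on $\{|z|<R\}$ write

$$\|F\|_*^2=\int_{|z|<R}|F|^2e^{-2\ell\varphi}.$$

Choose $y_i$ with $|y_i-x_i|\le e^{-r}$ and $\varphi(y_i)=h_{x_i}(r)$. Set $w_i=R^{-d}e^{\ell h_{x_i}(r)}$. By (12), $w_i\ge R^{-d-2\ell}$ for large $r$.

The extension theorem, rescaled to the ball of radius $R$, provides $F_i$ with $\|F_i\|_*\le1$ and $|F_i(y_i)|\ge cw_i$. Let $F=\sum_i\pm F_i$ with independent uniform signs. Conditionally on the other signs, at least one value of the $i$th sign gives $|F(y_i)|\ge|F_i(y_i)|$. We can therefore fix the signs so that

$$\|F\|_*\le R,\qquad |F(y_i)|\ge cw_i\quad\text{for at least half of the indices.}$$

Apply the submean inequality to $|F|^2$ on the ball of radius $R^{-2}$ about $x_i$. It gives

$$|F(x_i)|\le CR^{2d}e^{\ell h_{x_i}(2r)}\|F\|_*\le CR^{3d+1-\ell\gamma}w_i\le Cw_i/R.$$

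The same inequality on balls of radius $R/2$, with $\varphi\le\log R$, gives $|F|\le CR^\ell$ on $\{|z|\le R/2\}$.

Let $q$ be the Taylor polynomial of $F$ at $0$ of degree $8\ell$. For large $r$ we have $2(a+1)/R\le R^{-1/2}\le1/2$. Cauchy's estimates for the homogeneous terms show that, on $\{|z|\le a+1\}$,

$$|F-q|\le CR^\ell\sum_{j>8\ell}R^{-j/2}\le CR^{-3\ell}\le Cw_i/R,$$

where the last step uses $\ell\ge d+1$. For at least half of the indices, then,

$$|q(y_i)|\ge(c-C/R)\,w_i,\qquad|q(x_i)|\le Cw_i/R.$$

For large $r$ this is incompatible with (10), so these $x_i$ belong to $Z_r(q)$. ∎

### B.3 Summing over scales

*Proof of Theorem 5.* Let $G_j=(2n_j+1)^{-1}\mathbb Z^k/\mathbb Z^k$, a grid of $N_j\asymp r_j^{ks}$ points. By (4), the covariance of $Y_j(t)$ and $Y_j(t')$ is

$$N_j^{-1}\sum_{|\omega|_\infty\le n_j}\cos\big(2\pi\omega\cdot(t-t')\big)\,I.$$

It vanishes when $t-t'\in G_j\setminus\{0\}$. Fix $\tau\in\mathbb T^k$ and condition on $(Y_l)_{l\ne j}$. The points $\Phi(t)$, $t\in\tau+G_j$, are then independent Gaussian vectors with covariance $\eta^2e^{-r_j}I$.

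Let $E_j$ be the set of shifts $\tau$ for which these points violate the conclusion of Lemma 7 with $r=r_j$. By Fubini's theorem, $\mathbb E\operatorname{Leb}(E_j)\le e^{-r_j}$ for large $j$. By Markov's inequality and Borel–Cantelli, almost surely $\operatorname{Leb}(E_j)\le e^{-r_j/2}$ for all large $j$.

Fix such a realization, and choose $a\ge1$ with $|\Phi|\le a$. Choose $j_0$ so that, for $j\ge j_0$, this bound on $E_j$ holds, $N_j\le e^{r_j}$, and Lemma 8 applies with $r=r_j$. None of these choices depends on a polynomial.

Now let $p\ne0$ be normalized as in Section B.2, so that $\|p\|\le1$. Put

$$g_j(t)=\frac{h_{\Phi(t)}(r_j)-h_{\Phi(t)}(r_{j+1})}{r_j}\in[0,1].$$

Let $j\ge j_0$, $\tau\notin E_j$ and $0<\gamma\le1$. Apply Lemma 8 to the points $\Phi(t)$ with $t\in\tau+G_j$ and $g_j(t)\ge\gamma$. At least half of them lie in $Z_{r_j}(q)$ for one polynomial $q$ of degree at most $C/\gamma$. Since $\tau\notin E_j$,

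$$\#\{t\in\tau+G_j:g_j(t)\ge\gamma\}\le C\gamma^{-d}.$$

As $d\ge2$, it follows that

$$\frac1{N_j}\sum_{t\in\tau+G_j}g_j(t)\le\int_0^1\min\Big\{1,\frac{C}{N_j\gamma^d}\Big\}\,d\gamma\le CN_j^{-1/d}.$$

Integrating over $\tau$, and using $g_j\le1$ for shifts in $E_j$, gives

$$\int_{\mathbb T^k}g_j\,dt\le CN_j^{-1/d}+e^{-r_j/2}\le Cr_j^{-ks/d}.$$

Multiply by $r_j$ and sum over $j$, using (12) at the initial scale $r_{j_0}$. By monotonicity of $h_x$, for every $r\ge2$,

$$\int_{\mathbb T^k}-h_{\Phi(t)}(r)\,dt\le C+C\sum_{j:\,r_j\le r}r_j^{1-ks/d}\le Cr\,\vartheta(r).\tag{13}$$

Finally, Cauchy's estimate gives $|\nabla p|\le1$ on $\{|z|\le a+1\}$. If $|p(\Phi(t))|<e^{-r}\|p\|$, then $|p|\le2e^{-r}\le e^{-r/2}$ on the ball of radius $e^{-r}$ about $\Phi(t)$. Hence $-h_{\Phi(t)}(r)\ge r/(2L)$. The integrand in (13) is nonnegative, so Markov's inequality bounds the measure of such $t$ by $CL\vartheta(r)$. ∎
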